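# A Cancellation Approach to the Convergence of Projection-Based Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The personalized federated learning method `lp-proj` of Han, Li, Lin and Zhang (2024) combines low-dimensional projection, inexact local solves, local steps and client sampling. Its analysis estimates client drift, gradient diversity and sampling error separately. We give a short, self-contained proof of its two main convergence theorems, for strongly convex and for smooth non-convex losses. Both follow from one inequality about averages of arbitrary vectors. It bounds the drift and the server step together by a term that the descent calculation already contains with the opposite sign, so this term never has to be estimated. We recover both theorems in full, including the guarantees for personalized models, with explicit constants and larger admissible step sizes.

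**Keywords:** personalized federated learning, infimal convolution, client drift, convergence analysis

## 1. Introduction

In personalized federated learning, each client trains its own model while borrowing information from a shared reference model. The method `pFedMe` (Dinh et al., 2020) couples the two by a quadratic penalty. The method `lp-proj` (Lin et al., 2022; Han et al., 2024) penalizes only a low-dimensional projection of the local model, which shortens every message.

The main guarantees for `lp-proj` are Theorems 9 and 13 of Han et al. (2024). The first, for strongly convex losses, rests on a conjugate-duality argument and five lemmas. The second needs its own smoothness, error, diversity and drift estimates. Both proofs follow the usual plan for federated averaging. They move each local gradient back to the server iterate, control the resulting drift by a recursion over local steps, and then bound the gradients at the server iterate. This suggests a question:

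*Can convergence be proved without solving for the drift or estimating the size of the local gradients?*

We show that it can. Subtract a client-specific offset from each local gradient, with the offsets summing to zero. The drift and the server step are both sums of local gradients, so Jensen's inequality bounds them by the mean square of the shifted gradients, plus heterogeneity and error terms. The inner product in the descent calculation supplies the same mean square with a negative sign, and the two cancel. Only the offsets and a pointwise inequality change between the convex and non-convex cases.

The table shows what becomes of each step of the original proofs.

| Step | Han et al. (2024) | This paper |
|---|---|---|
| Drift recursion | Lemmas 7 and 26 | Not needed |
| Diversity bound, convex case | Lemma 5 | Not needed |
| One-round progress and sampling | Lemmas 6 and 8, quoted from earlier work | Lemma 1 and a pointwise inequality |
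| Error of a local solve | Lemmas 4 and 11 | Lemma 2, for both cases |
| Envelope, convex case | Conjugate duality | One algebraic identity |
| Smoothness and diversity, non-convex case | Proposition 10 and Lemma 12 | One inequality at two test points |

Section 2 discusses earlier work, and Section 3 presents the algorithm and the key inequality. Section 4 states the results. Appendix A contains all proofs, none of which invokes a lemma from the federated learning literature.

## 2. Related Work

Two lines of work bear on our argument.

### 2.1 Personalization through Envelopes

Han et al. (2024) adapt the analysis of Dinh et al. (2020). Our estimate for an inexact local solve, Lemma 2(b), is their argument, stated once for both cases. For ordinary Moreau envelopes, Toghani et al. (2022) give a diversity bound of the kind in Proposition 5. The regularity properties in Proposition 3 are also known; we give a direct proof.

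### 2.2 Analyses of Local Steps

The most economical comparable analyses we know, allowing both client sampling and a server step size, are those of Karimireddy et al. (2020) and Malinovsky et al. (2022). Each bounds the drift in a separate lemma, using smoothness and the gradients at the server iterate. Neither treats the errors of inexact inner solves. The recent analysis of Wang et al. (2026), for a more general model of unbiased noise, also has separate drift and diversity lemmas. Our Lemma 1 replaces these steps and uses no property of the losses.

The closest idea is due to Mishchenko et al. (2020). Their convex analysis of random reshuffling on one machine absorbs movement within an epoch into Bregman divergences at the inner iterates. We use this kind of cancellation to handle drift, client sampling and the server step at once, with arbitrary gradient errors and with or without convexity.

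Our other tools are standard. They are the three-point identity (Chen and Teboulle, 1993), perturbed strong convexity (Karimireddy et al., 2020), retaining the negative square in a non-convex descent step (e.g., Yang et al., 2021), and weighted averaging with a logarithmically tuned step size (Stich, 2019).

## 3. Methodology

Fix $\lambda>0$ and $P\in\mathbb R^{d_{\rm sub}\times d}$, where $d_{\rm sub}\le d$. Client $k\in\{1,\dots,N\}$ has loss $f_k(x)=\mathbb E\tilde f_k(x;\xi_k)$. As in Han et al. (2024), the sample losses are differentiable and their gradients are unbiased. Define

$$
h_k(x;w)=f_k(x)+\frac\lambda2\|w-Px\|^2,\qquad F_k(w)=\min_x h_k(x;w),\qquad F=\frac1N\sum_{k=1}^NF_k .
$$

Our $w\in\mathbb R^{d_{\rm sub}}$ is their $\tilde{\mathbf w}$. Norms are Euclidean, and all expectations are taken with $P$ fixed.

### 3.1 The Algorithm

In a *local solve at $w$*, client $k$ draws a fresh mini-batch of $n$ independent samples. It forms $\tilde h_k$ by replacing $f_k$ in $h_k$ with the mini-batch average, and finds $x$ with $\|\nabla\tilde h_k(x;w)\|^2\le\nu$. The solve returns the personalized model $x$ and the direction $g=\lambda(w-Px)$.

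In round $t$, each client starts from $w_{k,0}=w_t$ and performs

$$
w_{k,r+1}=w_{k,r}-\eta g_{k,r},\qquad r=0,\dots,R-1,
$$

where $g_{k,r}$ comes from a local solve at $w_{k,r}$. We suppress $t$ in local quantities. The server then independently draws a uniform subset $\mathcal S$ of $S$ clients. With a parameter $\beta\ge1$, it sets

$$
w_{t+1}=(1-\beta)w_t+\frac\beta S\sum_{k\in\mathcal S}w_{k,R}=w_t-\tilde\eta g_t,
\qquad \tilde\eta=\eta\beta R,\qquad g_t=\frac1{SR}\sum_{k\in\mathcal S}\sum_{r<R}g_{k,r}.
$$

### 3.2 The Cancellation Inequality

Write $\operatorname{avg}$ for the average over all $N$ clients and all $r<R$. Write $\mathbb E_{\mathcal S}$ for expectation over $\mathcal S$ alone, so that $\mathbb E_{\mathcal S}g_t=\operatorname{avg}g_{k,r}$. Put

$$
q=\frac{N/S-1}{N-1}\le\frac{2(N/S-1)}N,
$$

with $q=0$ when $N=1$.

**Lemma 1 (Drift and server step)** *Let $L_F>0$ and $0<\tilde\eta\le1/(16L_F)$. Take any decomposition*

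$$
g_{k,r}=b_k+y_{k,r}+\varepsilon_{k,r}\qquad\text{with}\qquad\sum_kb_k=0,\quad\operatorname{avg}\|b_k\|^2\le\sigma^2 .
$$

*Then, with $B=3q\tilde\eta+12L_F\tilde\eta^2/\beta^2$,*

$$
\tilde\eta\,\mathbb E_{\mathcal S}\|g_t\|^2+4L_F\operatorname{avg}\|w_{k,r}-w_t\|^2
\le\frac1{4L_F}\operatorname{avg}\big(\|y_{k,r}\|^2+\|\varepsilon_{k,r}\|^2\big)+B\sigma^2. \tag{1}
$$

The lemma holds for arbitrary vectors $g_{k,r}$. In both applications we choose the offsets $b_k$ and then set

$$
y_{k,r}=\nabla F_k(w_{k,r})-b_k,\qquad\varepsilon_{k,r}=g_{k,r}-\nabla F_k(w_{k,r}). \tag{2}
$$

## 4. Theoretical Analysis

We use the assumptions of Han et al. (2024), with their numbering.

**Assumption 1 (Convexity)** Every $\tilde f_k(\cdot;\xi)$ is $\mu$-strongly convex.

**Assumption 2 (Bounded variance)** For all $k$ and $x$, $\mathbb E\|\nabla\tilde f_k(x;\xi_k)-\nabla f_k(x)\|^2\le\gamma_f^2$.

**Assumption 3 (Singular values)** The singular values of $P$ lie in $[1-s,1+s]$. In the source, $s=C\sqrt{d_{\rm sub}/d}$.

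**Assumption 4 (Smoothness)** Every $\nabla\tilde f_k(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 5 (Bounded diversity)** For all $x$, $\operatorname{avg}\|\nabla f_k(x)-\nabla f(x)\|^2\le\sigma_f^2$, where $f=\operatorname{avg}f_k$.

**Assumption 6 (Low-dimensional condition)** Every $\tilde f_k(\cdot;\xi)$ is invariant under translations by $\ker P$.

In both cases below, the inner problem is strongly convex, after restriction to $(\ker P)^\perp$ in the smooth case. Denote its minimizer by $\hat x_k(w)$, and define

$$
G_k(w)=\lambda\big(w-P\hat x_k(w)\big),\qquad D_k(v,u)=F_k(v)-F_k(u)-\langle G_k(u),v-u\rangle .
$$

The optimality condition for $\hat x_k(w)$ is

$$
\nabla f_k(\hat x_k(w))=P^\top G_k(w). \tag{3}
$$

**Lemma 2 (The inner problem)** *Let Assumptions 2 and 3 hold, and let $h_k$ and $\tilde h_k$ be $m$-strongly convex in $x$.*

*(a) For all $u,v$, we have $D_k(v,u)\le\frac\lambda2\|v-u\|^2$.*

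*(b) A local solve at $w$ satisfies*

$$
\mathbb E\|g-G_k(w)\|^2\le\lambda^2\delta^2(m),\qquad\delta^2(m)=\frac{2(1+s)^2}{m^2}\Big(\frac{\gamma_f^2}n+\nu\Big).
$$

Because mini-batches are fresh, part (b) also applies when $w$ is determined by earlier randomness.

### 4.1 Convergence for the Strongly Convex Case

Under Assumption 1, Lemma 2 applies with $m=\mu$. Set

$$
\delta_1^2=\delta^2(\mu),\qquad\mu_F=\frac{\lambda\mu}{(1+s)^2\lambda+\mu},\qquad L_F=\lambda .
$$

**Proposition 3** *Under Assumptions 1 and 3, $\nabla F_k=G_k$ and*

$$
\max\Big\{\mu_F\|v-u\|^2,\ \frac1{L_F}\|G_k(v)-G_k(u)\|^2\Big\}\le2D_k(v,u)\le L_F\|v-u\|^2. \tag{4}
$$

*If the $f_k$ are also $L$-smooth and $s<1$, the same holds with $L_F=\lambda L/((1-s)^2\lambda+L)$.*

Either value of $L_F$ may be used in this subsection, and both satisfy $\mu_F\le L_F\le\lambda$. Let $w^*$ be the minimizer of $F$, and put

$$
\Delta_0=\|w_0-w^*\|^2,\qquad\sigma_{F,1}^2=\operatorname{avg}\|\nabla F_k(w^*)\|^2 .
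$$

Choose $b_k=\nabla F_k(w^*)$ in (2). We will see that each local direction satisfies

$$
\begin{aligned}
2\langle g_{k,r},w_t-w^*\rangle\ge{}&2\big(F_k(w_t)-F_k(w^*)\big)+\frac{\mu_F}2\|w_t-w^*\|^2\\
&+\frac{\|y_{k,r}\|^2}{4L_F}-4L_F\|w_{k,r}-w_t\|^2-\frac{10}{\mu_F}\|\varepsilon_{k,r}\|^2 .
\end{aligned} \tag{5}
$$

The first two terms on the second line are exactly those that appear in (1). Cancelling them and telescoping proves the theorem.

**Theorem 4** *Let Assumptions 1–3 hold, let $0<\hat\eta\le1/(16L_F)$, and let $T\ge2/(\hat\eta\mu_F)$. Set*

$$
U=\frac{q\sigma_{F,1}^2}{\mu_FT}+\frac{L_F\sigma_{F,1}^2}{\mu_F^2\beta^2T^2},\qquad
\Lambda=\log\Big(e+\frac{\mu_F\Delta_0}U\Big),\qquad
\tilde\eta=\min\Big\{\hat\eta,\frac{2\Lambda}{\mu_FT}\Big\},
$$

*and define*

$$
\mathcal R_1=\underbrace{\mu_F\Delta_0e^{-\hat\eta\mu_FT/2}}_{\text{initialization}}
+\underbrace{\frac{9\Lambda q\sigma_{F,1}^2}{\mu_FT}}_{\text{sampling}}
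+\underbrace{\frac{61\Lambda^2L_F\sigma_{F,1}^2}{\mu_F^2\beta^2T^2}}_{\text{local steps}}
+\underbrace{\frac{14\lambda^2\delta_1^2}{\mu_F}}_{\text{inexact solves}} .
$$

*If $\sigma_{F,1}=0$, take $\tilde\eta=\hat\eta$ and omit the two middle terms. Let $\bar w_T$ be the average of $w_0,\dots,w_{T-1}$ with weights proportional to $\alpha_t=(1-\tilde\eta\mu_F/2)^{-(t+1)}$. Let $x_k^T$ come from a local solve at $\bar w_T$. Then*

$$
\mathbb E[F(\bar w_T)-F(w^*)]\le\frac25\mathcal R_1, \tag{6}
$$

$$
\frac1N\sum_{k=1}^N\mathbb E\|Px_k^T-w^*\|^2\le\frac{\mathcal R_1}{\mu_F}+10\Big(\frac{\sigma_{F,1}^2}{\lambda^2}+\delta_1^2\Big). \tag{7}
$$

To recover Theorem 9 of Han et al. (2024), let $\kappa_F=L_F/\mu_F$ and take

$$
\hat\eta=\hat\eta_1=\frac1{18L_F(1+10\kappa_F/\beta)}\le\frac1{16L_F}.
$$

The condition on $T$ and the averaging weights are then theirs, and $\eta\le\hat\eta_1/(\beta R)$. Their bound is

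$$
\mu_F\Delta_0e^{-\hat\eta_1\mu_FT/2}
+\tilde{\mathcal O}\Big(\frac{(N/S-1)\sigma_{F,1}^2}{\mu_FTN}\Big)
+\tilde{\mathcal O}\Big(\frac{(\sigma_{F,1}^2+\lambda^2\delta_1^2)\kappa_FL_F}{\mu_F^2\beta^2T^2}\Big)
+\mathcal O\Big(\frac{\lambda^2\delta_1^2}{\mu_F}\Big),
$$

which dominates $\mathcal R_1$ term by term. Thus (6) and (7) imply their inequalities (9) and (10).

Theorem 4 also removes $\kappa_F$ from the step-size restriction and from the third term. This matches the dependence known for federated averaging without inexact solves (Karimireddy et al., 2020; Malinovsky et al., 2022).

### 4.2 Convergence for the Smooth Case

Now let Assumptions 2–6 hold with $s\le1/30$ and $\lambda\ge4L$, and set $L_F=\lambda$. The condition on $s$ is the smallness of $d_{\rm sub}/d$ required in the source.

By Assumption 6, projecting $x$ orthogonally onto $V=(\ker P)^\perp$ changes neither $Px$ nor any loss or gradient, and all gradients in $x$ lie in $V$. We may therefore work in $V$. There $P$ is a bijection onto $\mathbb R^{d_{\rm sub}}$ with $\|Px\|\ge(1-s)\|x\|$. Hence $h_k$ and $\tilde h_k$ are strongly convex on $V$ with modulus

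$$
m=(1-s)^2\lambda-L\ge\tfrac23\lambda .
$$

Lemma 2 applies, and its error is at most the one used in the source:

$$
\delta^2(m)\le\delta_2^2:=\frac{2(1+s)^6(\gamma_f^2/n+\nu)}{[(1-s)^4\lambda-(1+s)^2L]^2}.
$$

**Proposition 5** *In this setting, $\nabla F_k=G_k$ is $\lambda$-Lipschitz, and for every $w$,*

$$
\operatorname{avg}\|\nabla F_k(w)-\nabla F(w)\|^2\le3\sigma_f^2 .
$$

This time we apply Lemma 1 with $b_k=\nabla F_k(w_t)-\nabla F(w_t)$.

**Theorem 6** *Let Assumptions 2–6 hold with $s\le1/30$ and $\lambda\ge4L$. Suppose $\Delta_F=F(w_0)-\inf F$ is finite, and let $0<\hat\eta\le1/(16\lambda)$. Draw $t^*$ independently and uniformly from $\{0,\dots,T-1\}$. There is a step size $\eta\le\hat\eta/(\beta R)$ for which*

$$
\mathbb E\|\nabla F(w_{t^*})\|^2\le\mathcal R_2:=\frac{4\Delta_F}{\hat\eta T}
+22\Big(\frac{\Delta_F\lambda q\sigma_f^2}T\Big)^{1/2}
+76\Big(\frac{\Delta_F\lambda\sigma_f}{\beta T}\Big)^{2/3}+5\lambda^2\delta_2^2 . \tag{8}
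$$

*If $x_k^t$ comes from a local solve at $w_t$, then also*

$$
\frac1N\sum_{k=1}^N\mathbb E\|Px_k^{t^*}-w_{t^*}\|^2\le\frac{2\mathcal R_2+6\sigma_f^2}{\lambda^2}+2\delta_2^2 . \tag{9}
$$

Theorem 13 of Han et al. (2024) additionally assumes $\lambda^2\ge10L^2+1$. Then $\lambda\ge1$, so their choice $\hat\eta_2=1/(90\lambda^3)$ is admissible here. Their diversity parameter $\sigma_{F,2}^2=\lambda^2\sigma_f^2/(\lambda^2-10L^2)$ is at least $\sigma_f^2$. Both of their conclusions therefore follow from (8) and (9).

## 5. Conclusion

We have derived both main convergence theorems for `lp-proj` from one inequality about averages. Keeping the squared norms of the shifted local gradients lets them absorb the client drift and the server step together. The projection enters only through elementary facts about the inner problem. We have not revisited the source's results on decreasing step sizes, robustness or fairness.

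## Appendix A. Proofs

### A.1 Proof of the Two Lemmas

**Proof of Lemma 1.** Let $Z=\operatorname{avg}(\|y_{k,r}\|^2+\|\varepsilon_{k,r}\|^2)$. Since the offsets sum to zero, $\sum_{j\ne k}\langle b_j,b_k\rangle=-\sum_k\|b_k\|^2$. For $N\ge2$, expanding the square gives

$$
\mathbb E_{\mathcal S}\Big\|\frac1S\sum_{k\in\mathcal S}b_k\Big\|^2
=\frac1{S^2}\Big(\frac SN-\frac{S(S-1)}{N(N-1)}\Big)\sum_k\|b_k\|^2\le q\sigma^2 .
$$

For $N=1$ the left side is zero. Splitting $g_t$ into its three parts and using Jensen's inequality yields

$$
\mathbb E_{\mathcal S}\|g_t\|^2\le3(q\sigma^2+Z).
$$

Likewise, $w_{k,r}-w_t=-\eta\sum_{j<r}g_{k,j}$ has squared norm at most $\eta^2R\sum_{j<R}\|g_{k,j}\|^2$. Therefore

$$
\operatorname{avg}\|w_{k,r}-w_t\|^2\le(\eta R)^2\operatorname{avg}\|g_{k,r}\|^2\le\frac{3\tilde\eta^2}{\beta^2}(\sigma^2+Z).
$$

Add these bounds with weights $\tilde\eta$ and $4L_F$. The coefficient of $\sigma^2$ is $B$. The coefficient of $Z$ is at most $3\tilde\eta+12L_F\tilde\eta^2\le15/(64L_F)<1/(4L_F)$. ∎

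**Proof of Lemma 2.** For (a), expand the square in $F_k(v)\le h_k(\hat x_k(u);v)$.

For (b), let $x$ be the returned model and $\hat x=\hat x_k(w)$. Strong convexity gives

$$
m\|x-\hat x\|\le\|\nabla\tilde h_k(x;w)-\nabla\tilde h_k(\hat x;w)\|\le\sqrt\nu+\|\nabla\tilde h_k(\hat x;w)\| .
$$

Since $\nabla h_k(\hat x;w)=0$, the last gradient is an average of $n$ independent centered vectors, and its mean square is at most $\gamma_f^2/n$. Now square, take expectations, and use $\|g-G_k(w)\|\le\lambda(1+s)\|x-\hat x\|$. ∎

### A.2 Proof of Theorem 4

**One round.** We first verify (5). Write $u=w_{k,r}$ and $w=w_t$, and drop the indices on $y$ and $\varepsilon$. By the definition of $D_k$,

$$
\langle g_{k,r},w-w^*\rangle=F_k(w)-F_k(w^*)+D_k(w^*,u)-D_k(w,u)+\langle\varepsilon,w-w^*\rangle .
$$

Combine the two lower bounds in (4) with weights $3/4$ and $1/4$. Since $\|w-w^*\|^2\le\frac54\|u-w^*\|^2+5\|u-w\|^2$ and $\mu_F\le L_F$, we obtain

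$$
2D_k(w^*,u)\ge\frac{3\mu_F}5\|w-w^*\|^2-3L_F\|u-w\|^2+\frac{\|y\|^2}{4L_F}.
$$

The other two terms satisfy

$$
2D_k(w,u)\le L_F\|u-w\|^2,\qquad
2\langle\varepsilon,w-w^*\rangle\ge-\frac{\mu_F}{10}\|w-w^*\|^2-\frac{10}{\mu_F}\|\varepsilon\|^2 .
$$

This proves (5). Now insert (5) and (1) into

$$
\mathbb E_{\mathcal S}\|w_{t+1}-w^*\|^2=\|w_t-w^*\|^2-2\tilde\eta\operatorname{avg}\langle g_{k,r},w_t-w^*\rangle+\tilde\eta^2\,\mathbb E_{\mathcal S}\|g_t\|^2 .
$$

The drift and the terms $\|y_{k,r}\|^2$ cancel. Taking full expectations and applying Lemma 2(b) leaves

$$
a_{t+1}+2\tilde\eta\,\mathbb E[F(w_t)-F(w^*)]\le\Big(1-\frac{\tilde\eta\mu_F}2\Big)a_t+\tilde\eta K, \tag{10}
$$

where $a_t=\mathbb E\|w_t-w^*\|^2$ and $K=B\sigma_{F,1}^2+11\lambda^2\delta_1^2/\mu_F$. All terms in (10) are finite, by induction on $t$.

**Summation.** Put $\theta=\tilde\eta\mu_FT/2$. Our choices ensure $\theta\ge1$, so

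$$
A_T:=\sum_{t<T}\alpha_t=\frac2{\tilde\eta\mu_F}\Big[\Big(1-\frac{\tilde\eta\mu_F}2\Big)^{-T}-1\Big]
\ge\frac{2(e^\theta-1)}{\tilde\eta\mu_F}\ge\frac{5e^\theta}{4\tilde\eta\mu_F}.
$$

Multiply (10) by $\alpha_t$ and sum. The distances telescope, and convexity of $F$ gives

$$
\mathbb E[F(\bar w_T)-F(w^*)]\le\frac{\Delta_0}{2\tilde\eta A_T}+\frac K2\le\frac25\Big(\mu_F\Delta_0e^{-\theta}+\frac54K\Big).
$$

If $\sigma_{F,1}=0$, this already gives (6). Otherwise $\theta=\min\{\hat\eta\mu_FT/2,\Lambda\}$, and hence

$$
\mu_F\Delta_0e^{-\theta}\le\mu_F\Delta_0e^{-\hat\eta\mu_FT/2}+U,\qquad
\frac54B\le\frac{8\Lambda q}{\mu_FT}+\frac{60\Lambda^2L_F}{\mu_F^2\beta^2T^2}.
$$

Since $\Lambda\ge1$, (6) follows.

**Personalized models.** Write $\lambda(\bar w_T-Px_k^T)=b_k+y+\varepsilon$, where $y=\nabla F_k(\bar w_T)-\nabla F_k(w^*)$. Then

$$
Px_k^T-w^*=(\bar w_T-w^*-y/\lambda)-(b_k+\varepsilon)/\lambda .
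$$

By (4), $\langle y,\bar w_T-w^*\rangle=D_k(\bar w_T,w^*)+D_k(w^*,\bar w_T)\ge\|y\|^2/\lambda$. The first parenthesis therefore has norm at most $\|\bar w_T-w^*\|$, and

$$
\|Px_k^T-w^*\|^2\le\frac54\|\bar w_T-w^*\|^2+\frac{10}{\lambda^2}\big(\|b_k\|^2+\|\varepsilon\|^2\big).
$$

Strong convexity and (6) give $\mathbb E\|\bar w_T-w^*\|^2\le4\mathcal R_1/(5\mu_F)$. Averaging over $k$ and applying Lemma 2(b) proves (7). ∎

### A.3 Proof of Theorem 6

Write $z=\nabla F(w_t)$ and take $b_k=\nabla F_k(w_t)-z$ in (2). By Proposition 5, Lemma 1 applies with $\sigma^2=3\sigma_f^2$, and

$$
\|y_{k,r}-z\|=\|\nabla F_k(w_{k,r})-\nabla F_k(w_t)\|\le\lambda\|w_{k,r}-w_t\| .
$$

Using $2\langle z,y\rangle=\|z\|^2+\|y\|^2-\|y-z\|^2$ and $2\langle z,\varepsilon\rangle\ge-\frac12\|z\|^2-2\|\varepsilon\|^2$, we obtain

$$
2\langle z,g_{k,r}-b_k\rangle\ge\frac12\|z\|^2+\|y_{k,r}\|^2-\lambda^2\|w_{k,r}-w_t\|^2-2\|\varepsilon_{k,r}\|^2 . \tag{11}
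$$

The offsets average to zero. Apply Lemma 2(a), then (11) and $\lambda$ times (1):

$$
\begin{aligned}
\frac2{\tilde\eta}\big(\mathbb E_{\mathcal S}F(w_{t+1})-F(w_t)\big)
&\le-2\operatorname{avg}\langle z,g_{k,r}-b_k\rangle+\lambda\tilde\eta\,\mathbb E_{\mathcal S}\|g_t\|^2\\
&\le-\frac12\|z\|^2+3\lambda B\sigma_f^2+\frac94\operatorname{avg}\|\varepsilon_{k,r}\|^2 .
\end{aligned}
$$

Taking expectations and summing over $t$ gives

$$
\mathbb E\|\nabla F(w_{t^*})\|^2\le\frac{4\Delta_F}{\tilde\eta T}+18\lambda q\sigma_f^2\tilde\eta+\frac{72\lambda^2\sigma_f^2\tilde\eta^2}{\beta^2}+5\lambda^2\delta_2^2 .
$$

If $\Delta_F>0$, choose

$$
\tilde\eta=\min\Big\{\hat\eta,\ \Big(\frac{\Delta_F}{\lambda q\sigma_f^2T}\Big)^{1/2},\ \Big(\frac{\beta^2\Delta_F}{\lambda^2\sigma_f^2T}\Big)^{1/3}\Big\},
$$

omitting any entry with a zero denominator. Bounding $1/\tilde\eta$ by the sum of the reciprocals of the entries yields (8). If $\Delta_F=0$, then $w_0$ is a minimizer and $\eta=0$ gives (8).

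Finally, $\lambda(w_t-Px_k^t)$ equals $\nabla F_k(w_t)$ plus an error of mean square at most $\lambda^2\delta_2^2$. Proposition 5 gives $\operatorname{avg}\|\nabla F_k(w_t)\|^2\le\|\nabla F(w_t)\|^2+3\sigma_f^2$. These two facts and (8) prove (9). ∎

### A.4 Proof of Auxiliary Results

**Proof of Proposition 3.** Let $x=\hat x_k(u)$, $x'=\hat x_k(v)$ and $y=G_k(v)-G_k(u)$. By definition,

$$
v-u=P(x'-x)+\frac y\lambda,\qquad F_k(u)=f_k(x)+\frac{\|G_k(u)\|^2}{2\lambda},
$$

and similarly for $F_k(v)$. Substituting these into $D_k$ and using (3) gives

$$
D_k(v,u)=f_k(x')-f_k(x)-\langle\nabla f_k(x),x'-x\rangle+\frac{\|y\|^2}{2\lambda}
\ge\frac\mu2\|x'-x\|^2+\frac{\|y\|^2}{2\lambda}.
$$

This contains the second lower bound in (4). The first follows from Cauchy–Schwarz:

$$
\|v-u\|^2\le\Big(\frac{(1+s)^2}\mu+\frac1\lambda\Big)\Big(\mu\|x'-x\|^2+\frac{\|y\|^2}\lambda\Big)\le\frac{2D_k(v,u)}{\mu_F}.
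$$

The upper bound is Lemma 2(a), whose proof uses only the definition of $F_k$. Since $D_k(v,u)=O(\|v-u\|^2)$, we have $\nabla F_k=G_k$.

For the optional smaller constant, put $\ell=L/(1-s)^2$ and $\tau=\lambda/(\lambda+\ell)$. Choose $p$ with $Pp=v-u$ and $\|p\|\le\|v-u\|/(1-s)$. From $F_k(v)\le h_k(x+\tau p;v)$, smoothness and (3), we get

$$
2D_k(v,u)\le\big(\ell\tau^2+\lambda(1-\tau)^2\big)\|v-u\|^2=L_F\|v-u\|^2 .
$$

The matching lower bound follows by the usual argument (Nesterov, 2018, Theorem 2.1.5). With $v'=v-y/L_F$,

$$
0\le D_k(v',u)=D_k(v,u)+\langle y,v'-v\rangle+D_k(v',v)\le D_k(v,u)-\frac{\|y\|^2}{2L_F}.\qquad∎
$$

**Proof of Proposition 5.** Let $c=\lambda(1+s)/m\le31/20$. For every $x\in V$, strong convexity gives $m\|x-\hat x_k(w)\|\le\|\nabla h_k(x;w)\|$. Hence

$$
\|G_k(w)-\lambda(w-Px)\|\le c\,\|\nabla f_k(x)-\lambda P^\top(w-Px)\| . \tag{12}
$$

We use two choices of $x$.

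First, given $u$, choose $x\in V$ with $P(x-\hat x_k(u))=w-u$. Then $\lambda(w-Px)=G_k(u)$, so (3) and (12) give

$$
\|G_k(w)-G_k(u)\|\le c\,\|\nabla f_k(x)-\nabla f_k(\hat x_k(u))\|\le\frac{cL}{1-s}\|w-u\|\le\lambda\|w-u\| .
$$

It follows that $D_k(w,u)+D_k(u,w)=\langle G_k(w)-G_k(u),w-u\rangle\ge-\lambda\|w-u\|^2$. Together with Lemma 2(a), this shows $D_k(w,u)=O(\|w-u\|^2)$, so $\nabla F_k=G_k$.

Second, let $x$ minimize the strongly convex function $\operatorname{avg}h_k(\cdot;w)$ on $V$. Then $\lambda P^\top(w-Px)=\nabla f(x)$. By (12) and Assumption 5,

$$
\operatorname{avg}\|G_k(w)-\lambda(w-Px)\|^2\le c^2\sigma_f^2\le3\sigma_f^2 .
$$

Replacing the common vector $\lambda(w-Px)$ by the mean $\nabla F(w)$ can only decrease the left side. ∎
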